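# A Short Proof of the Guarantee for Similarity Join Size Estimation with LSH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The *LSH-SS* algorithm of Lee, Ng and Shim estimates the size of a similarity join by sampling from two strata induced by a locality sensitive hash table. Its main guarantee covers high similarity thresholds, where uniform sampling breaks down. We prove this guarantee, with its stated constants, by one application of Markov's inequality. The proof needs no tail bound for either stratum and no union bound, and it gives failure probability $o(1/n)$ in place of $2/n$. We also show that the companion guarantee for low thresholds is false under the published stopping rule, and that it holds once the early exit is removed.

## 1. INTRODUCTION

A similarity join reports the pairs of objects whose similarity reaches a given threshold. A query optimizer needs to know roughly how many such pairs there are before it runs the join. Lee, Ng and Shim [6] studied this question for vectors.

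**DEFINITION 1 (THE VSJ PROBLEM [6]).** *Let $V$ be a collection of $n\ge2$ vectors and $\tau$ a threshold. An unordered pair of members of $V$ is* true *if its similarity is at least $\tau$. The task is to estimate the number $J$ of true pairs.*

At high thresholds, true pairs are too rare for uniform sampling. The algorithm *LSH-SS* therefore uses Locality Sensitive Hashing (LSH) to split the pairs into those that share a bucket and those that do not, and samples the two strata separately. The main theorem of [6], its Theorem 1, states that $O(n)$ samples keep the error within $(1+\epsilon)J$ with probability at least $1-2/n$.

The published proof bounds each stratum by its own Chernoff lemma and then combines the results. Our key idea is that every way of failing makes *the same* random variable large, and that the mean of this variable is easy to bound. Our contributions are as follows:

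- We give a short, self-contained proof of the high threshold guarantee for the unmodified algorithm (Section 3.2.1 and Appendix A.1). It also closes two gaps in the published argument.
- We give a counterexample to the low threshold guarantee, Theorem 3 of [6], and prove that guarantee with its original constants for a slightly changed algorithm (Section 3.2.2). The first contribution does not depend on this one.

## 2. RELATED WORK

The closest work is [6, Appendix A.2], which contains the only earlier proof of the main theorem that we know of. The algorithm, the model and the binomial description of the sample counts all come from that paper. We use none of its lemmas. Later work includes Rafiei and Deng [9], who estimate similarity join sizes in a stream, and Wu, Charikar and Natchu [10], who use LSH to count the neighbors of a query. Both analyze estimators of their own.

Applying Markov's inequality to an exponential moment is the classical method of Bernstein and Chernoff [3, 8]. Multiplying the moments of independent strata is also standard; see [5] for a recent example. What we add is a choice of two bases that lets a single moment control both the sampling error and the stopping rule.

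The adaptive subroutine of *LSH-SS* is due to Lipton, Naughton and Schneider [7]. Dagum, Karp, Luby and Ross [4] and Chen [2] analyze rules that stop after a prescribed number of successes. For relative error $\epsilon$ and failure probability $1/n$, their rules wait for order $\epsilon^{-2}\log n$ successes. Our counterexample reflects the absence of the factor $\epsilon^{-2}$ from the rule in [6].

## 3. STRATIFIED SAMPLING USING LSH

### 3.1 The LSH-SS Algorithm

Fix an LSH table. All probabilities below refer to the sampling. Among the $M=\binom n2$ pairs, Stratum H consists of the $N_H$ pairs that share a bucket, and Stratum L consists of the other $N_L$ pairs. Let $\alpha$ and $\beta$ be the fractions of true pairs in these strata. Then
$$J=J_H+J_L,\qquad J_H=\alpha N_H,\qquad J_L=\beta N_L .$$
If Stratum L is empty, we take $\beta$ and its estimate to be $0$. As in [6], $\log$ has base 2.

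**Algorithm 1 (LSH-SS [6]).** The parameters are sample sizes $m_H,m_L$ and an answer size threshold $\delta$, which [6] sets to $\log n$. All draws are independent and uniform within their stratum.

1. *SampleH.* Draw $m_H$ pairs from Stratum H. If $X$ of them are true, set $\hat J_H=XN_H/m_H$.
2. *SampleL.* Draw from Stratum L until at least $\delta$ draws are true or $m_L$ draws have been made. Suppose that $n_L$ of the $i$ draws made are true. Set $\hat J_L=n_L$ if $i=m_L$, and $\hat J_L=n_LN_L/i$ otherwise.
3. Return $\hat J_{SS}=\hat J_H+\hat J_L$.

We do not consider the optional dampening factor treated in Theorem 2 of [6].

### 3.2 Analysis

Imagine that all $m_L$ draws from Stratum L are made in advance and that *SampleL* reads a prefix of them. Let $Y$ be the number of true pairs among all $m_L$ draws. Then $X\sim\mathrm{Bin}(m_H,\alpha)$ and $Y\sim\mathrm{Bin}(m_L,\beta)$ are independent, and
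$$Y<\delta\quad\Longrightarrow\quad \hat J_L=Y. \tag{1}$$

#### 3.2.1 Guarantees at high thresholds

The following is Theorem 1 of [6], together with a more precise bound. See Appendix A.1 for the proof.

**THEOREM 1.** *Fix $0<\epsilon<1$ and let $c=1/(\epsilon^2\log e)$. Suppose that $\alpha\ge(\log n)/n$ and $\beta<1/n$. With $m_H=m_L=\lceil cn\rceil$ and $\delta=\log n$, for all sufficiently large $n$,*
$$\Pr\big(|\hat J_{SS}-J|\le(1+\epsilon)J\big)\ge1-\frac2n .$$
*More precisely, for every $n\ge 2$ and all parameters $m_H\ge cn$, $m_L\le c'n$ and $\delta\ge\log n$,*
$$\Pr\big(|\hat J_{SS}-J|>(1+\epsilon)J\big)\le e^{7c'}\,n^{-1-\epsilon/4}. \tag{2}$$

The first statement follows from (2) with $c'=c+1$ as soon as $\ln n\ge 28c'/\epsilon$. Like the original, it is an asymptotic statement, and we have not optimized this threshold.

The proof also avoids two problems in the argument of [6].

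First, Lemma 1 of [6] requires four times the sample size that the theorem allows. We use the constant in the theorem.

Second, [6] derives $\Pr(|\hat J_L-J_L|\le J_L)\ge1-1/n$ by replacing $Y$ with its mean and assuming that $J_L$ exceeds a constant. This inequality can fail. Take two buckets of sizes $n-2$ and $2$, with exactly one true pair between them. Then $J_L=1$ and $\beta=1/(2n-4)$, so $Y$ converges to a Poisson variable of mean $c/2$. Hence $\hat J_L\ge3$ with probability bounded away from zero. We measure $Y$ against the whole join size $J$, so this case needs no special treatment.

#### 3.2.2 Guarantees at low thresholds

The low threshold setting of [6] is
$$\alpha,\beta\ge\frac{\log n}{n},\qquad c=\frac{4}{\epsilon^2\log e},\qquad c'=\max\Big(c,\frac1{1-\epsilon}\Big),\qquad m_H=\lceil cn\rceil,\qquad m_L=\lceil c'n\rceil. \tag{3}$$
Theorem 3 of [6] asserts that in this setting
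$$\Pr\big(|\hat J_{SS}-J|\le\epsilon J\big)\ge1-\frac3n. \tag{4}$$
Its proof takes $\delta=\log n$ and analyzes the full count $Y$, although Algorithm 1 stops early and scales up a much smaller count. The difference matters. See Appendix A.2 for a proof of the following.

**PROPOSITION 1.** *For every $0<\epsilon<1$ and all sufficiently large $n$, there is an instance satisfying (3) on which Algorithm 1 with $\delta=\log n$ violates (4).*

One remedy is to remove the early exit. Let *full-sample LSH-SS* make all $m_L$ draws, and set $\hat J_L=YN_L/m_L$ if $Y\ge\log n$ and $\hat J_L=Y$ otherwise. Its worst-case number of draws is the same as that of Algorithm 1.

**THEOREM 2.** *For $0<\epsilon<1$, full-sample LSH-SS satisfies (4) in the setting (3). Under the hypotheses of Theorem 1, it also satisfies (2).*

The proof, in Appendix A.3, is essentially the argument of [6, Appendix A.4], which is valid for this variant.

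## 4. CONCLUSION

The main guarantee for *LSH-SS* follows from the mean of one random variable and Markov's inequality. It holds for the published algorithm with the published constants. The low threshold guarantee requires a change to the stopping rule, and using the full sample is enough.

# APPENDIX

## A. PROOFS

We use two elementary inequalities. For $Z\sim\mathrm{Bin}(m,p)$ and $t>0$,
$$E\,t^Z=(1+p(t-1))^m\le e^{mp(t-1)}. \tag{5}$$
For $|x|\le1$, since $\sum_{k\ge2}1/k!=e-2<3/4$,
$$e^x-1\le x+\tfrac34x^2. \tag{6}$$

### A.1 Proof of Theorem 1

Let $\mu=m_H\alpha\ge\epsilon^{-2}\ln n$. Since $\alpha>\beta$, we have $J\ge\beta M$ and $J\ge J_H\ge1$. Define
$$W=a^Xb^Y,\qquad a=n^{1/\mu},\qquad b=\max\big(8,\;n^{1/J}\big).$$

**Failure forces $W\ge n^{2+\epsilon}$.** The estimate is nonnegative, so failure means $\hat J_{SS}>(2+\epsilon)J$. If $Y\ge\log n$, then $W\ge8^Y\ge n^3$. Otherwise $\hat J_L=Y$ by (1), and since $X/\mu=\hat J_H/J_H\ge\hat J_H/J$,
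$$W\ge n^{\hat J_H/J}\,n^{\hat J_L/J}=n^{\hat J_{SS}/J}>n^{2+\epsilon}.$$

**The mean of $W$ is small.** We have $0<\ln a=(\ln n)/\mu\le\epsilon$, so (6) gives
$$\mu(a-1)\le\big(1+\tfrac34\epsilon\big)\ln n .$$
Bernoulli's inequality gives $n^{1/J}-1\le(n-1)/J$. As $n\beta<1$ and $n(n-1)\beta=2M\beta\le2J$,
$$m_L\beta(b-1)\le c'\max\Big(7n\beta,\ \frac{n(n-1)\beta}{J}\Big)\le7c'.$$
By independence and (5), $E\,W\le e^{\mu(a-1)+m_L\beta(b-1)}\le e^{7c'}n^{1+3\epsilon/4}$.

Markov's inequality now bounds the failure probability by
$$\frac{E\,W}{n^{2+\epsilon}}\le e^{7c'}n^{-1-\epsilon/4}. \qquad\square$$

### A.2 Proof of Proposition 1

Fix $0<\tau<1$ and a number $p$ with $1/2<p<1/(1+\epsilon)$. Take $\lceil\sqrt p\,n\rceil$ vectors with pairwise cosine similarity at least $\tau$, among which exactly one pair is parallel. Choose the remaining vectors orthogonal to these and to one another.

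Use a table in which only the parallel pair collides. Random hyperplane hashing [1] produces such a table with probability tending to 1 as the number of hash functions grows. Then $\alpha=1$ and $N_L=M-1$, and both $\beta$ and $J/N_L$ tend to $p$. In particular, (3) holds for large $n$.

The first $\lceil\log n\rceil<m_L$ draws of *SampleL* are all true with probability
$$\beta^{\lceil\log n\rceil}=n^{\log p+o(1)}.$$
This exceeds $3/n$ for large $n$, because $\log p>-1$. On this event *SampleL* stops with $n_L=i$ and returns $N_L$. Since $J/N_L\to p<1/(1+\epsilon)$, we get $\hat J_{SS}\ge N_L>(1+\epsilon)J$ for large $n$. $\square$

### A.3 Proof of Theorem 2

Appendix A.1 uses only one property of *SampleL*, namely that $\hat J_L=Y$ when $Y<\log n$. The variant has this property, so (2) holds.

Now assume (3), and assume $n\ge3$, since otherwise (4) is trivial. Let $Z$ be either $X$ or $Y$, and let $\nu=E\,Z\ge4\epsilon^{-2}\ln n$. For $\lambda=\pm2\epsilon/3$, inequalities (5) and (6) give $E\,e^{\lambda(Z-\nu)}\le e^{\epsilon^2\nu/3}$. Applying Markov's inequality for each sign,
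$$\Pr(|Z-\nu|>\epsilon\nu)\le2e^{\epsilon^2\nu/3-2\epsilon^2\nu/3}\le2n^{-4/3}.$$
So, except with probability $4n^{-4/3}\le3/n$, both $X$ and $Y$ are within relative error $\epsilon$ of their means. In that case $Y\ge(1-\epsilon)c'\log n\ge\log n$, so $Y$ is scaled up. Hence $|\hat J_H-J_H|\le\epsilon J_H$ and $|\hat J_L-J_L|\le\epsilon J_L$, and adding these proves (4). $\square$
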